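\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\BER}{\mathrm{BER}}
\newcommand{\range}{\mathrm{range}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Why Does Federated Learning Tolerate Communication Error? One Short Proof for Uplink and Downlink Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) over wireless networks suffers bit errors in both directions. Qu, Song, Tsui, and Mao quantified their effect by two non-convex convergence bounds, one in terms of the uplink bit error rate (BER) and one in terms of the downlink BER. This paper derives both bounds from one short, self-contained argument. The downlink error is subtracted from the averaged local model, and client drift is handled by a single cancellation. No constant is lost, a larger learning rate is allowed, and both links may be noisy at once. Examples explain the role of the hypotheses and show that the downlink constant is attained.
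\end{abstract}

\section{Introduction}
In federated learning (FL), clients train a shared model by alternating local stochastic gradient descent (SGD) with aggregation at a server \cite{mcmahan}. Over a digital wireless network, both the broadcast model and the uploaded updates arrive with bit errors. Qu \emph{et al.} \cite[Theorem~1]{qu} bounded the effect of the bit error rate (BER) of each link on convergence, and used the bounds to argue that the uplink is the more tolerant one.

Earlier works analyze non-convex local SGD with error-free links \cite{wang,yu,stich}, with quantized uploads \cite{fedpaq}, and with additive noise on both links \cite{upadhyay}. A sequel to \cite{qu} treats biased downlink bit errors \cite{qu2}. The bounds in \cite{upadhyay,qu2} also cover heterogeneous data, but their constants and learning-rate conditions differ from those of \cite{qu}. The only derivation of the bounds of \cite{qu} that we know is the original one.

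That derivation leaves two tasks to the reader. For the uplink, its central estimate \cite[Lemma~2]{qu}, which tracks the norms of all local gradients, is referred to the supplement of \cite{fedpaq}. For the downlink, the reader is asked to repeat the uplink argument. However, the first lemma of that argument fails on the downlink, because the error is correlated with the training that follows it (see Section~IV). In this paper we give a direct proof for both links that relies on no outside convergence result.

We make three contributions:\\
1) We prove both bounds in one pass, from two elementary lemmas. The proof needs no estimate of local gradient norms and no recursion for the client drift.\\
2) We keep or improve every constant, allow errors on both links together, and relax the learning-rate condition to $L\eta\tau\le1$.\\
3) We make explicit the conditions that \cite{qu} uses only inside its proof, and give examples showing why they are needed.

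Several of our tools are borrowed. Following a shifted sequence is the perturbed-iterate method of Mania \emph{et al.} \cite{mania}, in the form used by Stich and Karimireddy \cite{stich}, and our Lemma~2(a) is a descent inequality of their type. That downlink noise only moves the point where gradients are evaluated is exploited in \cite{philippenko,upadhyay}. Splitting the drift into a gradient part and a noise part is standard \cite{wang,fedpaq}, and controlling the first part by differences of local gradients appears in \cite{yu}. What we add is the exact cancellation in Lemma~1, the one-step estimate in Lemma~2(b), and their combination into a proof with the stated constants.

Section~II sets up the model, and Section~III explains the idea and states the theorem. Section~IV discusses the hypotheses through examples, and Section~V concludes. The Appendix contains the whole proof and does not depend on Section~IV.

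\section{System Model}
We recall the learning problem of \cite{qu} and then write its communication errors in additive form.

\subsection{Federated Learning}
A server and $n$ clients minimize $f=\frac1n\sum_{i\in[n]}f_i$ over $\bw\in\mathbb{R}^d$, starting from a fixed model $\bw_0$. The clients have equal weights, as in the Appendix of \cite{qu}. They draw data from a common distribution, so that $f_i=f$. This is the setting of \cite{fedpaq}, from which \cite{qu} takes its Lemma~2. Section~IV shows that the bounds are false without either convention.

\subsection{Federated Learning with Communication Error}
In round $m$, the clients receive the global model $\bw_m$ with a common downlink error $\be_m$, and take $\tau$ local steps with learning rate $\eta>0$:
\begin{align}
\bw^i_{m,0}&=\bw_m+\be_m, \label{eq:down}\\
\bw^i_{m,t+1}&=\bw^i_{m,t}-\eta\big(\nabla f(\bw^i_{m,t})+\bxi^i_{m,t}\big), \label{eq:local}
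\end{align}
where $t=0,\dots,\tau-1$ and $\bxi^i_{m,t}$ is the mini-batch noise. Client $i$ uploads $\Delta\bw^i_m=\bw^i_{m,\tau}-\bw^i_{m,0}$, which arrives with an uplink error $\bu^i_m$. The server then forms
\begin{align}
\bw_{m+1}=\bw_m+\frac1n\sum_{i\in[n]}\big(\Delta\bw^i_m+\bu^i_m\big). \label{eq:up}
\end{align}
The downlink and uplink BERs in round $m$ are $\BER_m$ and $\BER^i_m$. A bar denotes an average over clients, as in $\bar\bw_{m,t}=\frac1n\sum_i\bw^i_{m,t}$, and $\range(\bv)=\max_jv_j-\min_jv_j$.

\section{BER Tolerance: Uplink and Downlink Together}
We first describe the two observations behind the proof, and then state the result.

\subsection{Intuitive Analysis}
First, the downlink error is never added to the global model, since it cancels when a client forms $\Delta\bw^i_m$. We should therefore follow $\bar\bw_{m,t}-\be_m$ instead of $\bar\bw_{m,t}$. This sequence leads from $\bw_m$ to $\bw_{m+1}$, up to the averaged uplink error, and $\be_m$ only displaces the points at which its gradients are taken.

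Second, the drift of the clients has two effects. It biases the average of their gradients, and it spreads their gradients around that average. Only the bias harms descent, and only the spread creates further drift. Smoothness bounds the \emph{sum} of the squared bias and the spread by the drift. The spread thus appears on both sides of one inequality, and cancels.

\subsection{Theoretical Analysis}
Below, ``the past'' of a random vector means everything generated before it, including the message in the case of a transmission.

\noindent\textbf{Assumption 1.} \textit{The gradient $\nabla f$ is $L$-Lipschitz.}

\noindent\textbf{Assumption 2.} \textit{Given the past, the noises $\bxi^1_{m,t},\dots,\bxi^n_{m,t}$ are independent, with mean zero and mean squared norm at most $\sigma^2$.}

\noindent\textbf{Assumption 3.} \textit{Given the past, the error in a vector $\bv$ sent at bit error rate $p$ has mean zero and mean squared norm at most $\frac d3\,p\cdot\range^2(\bv)$. The $n$ uplink errors of a round are conditionally independent.}

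Assumption 3 is the channel model of \cite{qu}, which specifies no encoding and takes these properties as given in its Appendix-B. Section~IV derives them from a bit-level model.

\noindent\textbf{Theorem 1.} \textit{Let Assumptions 1--3 hold and let $L\eta\tau\le1$. After $K$ rounds, for any $f^*\le\E f(\bw_K)$, such as the expected final loss or $\inf f$,}
\begin{align}
&\frac1{K\tau}\sum_{m=0}^{K-1}\sum_{t=0}^{\tau-1}\E\|\nabla f(\bar\bw_{m,t})\|^2\nonumber\\
&\le\frac{2Ld}{3K\tau\eta}\sum_{m=0}^{K-1}\BER_m\cdot\E\,\range^2(\bw_m)\nonumber\\
&\quad+\frac{Ld}{3n^2K\tau\eta}\sum_{m=0}^{K-1}\sum_{i\in[n]}\BER^i_m\cdot\E\,\range^2(\Delta\bw^i_m)\nonumber\\
&\quad+\frac{2(f(\bw_0)-f^*)}{K\tau\eta}+L^2(\tau-1)\eta^2\sigma^2+\frac{L\eta\sigma^2}{n}.
\label{eq:main}
\end{align}
The proof is given in the Appendix.

The first two terms on the right-hand side (RHS) are the costs of the downlink and the uplink. The other three form the error-free bound of Wang and Joshi \cite{wang}. The ranges are random, so we display the expectations that \cite{qu} leaves implicit.

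\noindent\textbf{Remark 1 (Recovering the two original bounds).} Setting all $\BER^i_m=0$ in Eq.~\eqref{eq:main} gives the downlink bound of \cite[Theorem~1]{qu}, and setting all $\BER_m=0$ gives the uplink bound. The only change is that \cite{qu} has an extra factor $\frac{n+1}{n}$ on the term $L^2(\tau-1)\eta^2\sigma^2$. The Appendix of \cite{qu} requires
\begin{align}
L\eta+2\tau(\tau-1)L^2\eta^2\le1. \label{eq:old}
\end{align}
This implies $L\eta\tau\le1$, directly if $\tau=1$ and through $\tau^2\le2\tau(\tau-1)$ if $\tau\ge2$. Hence every learning rate allowed there is covered.

\noindent\textbf{Remark 2 (Two or more local steps).} For $\tau\ge2$, the proof gives more. The downlink term of Eq.~\eqref{eq:main} can be multiplied by $L\eta\tau$, and $\be_m$ need not have mean zero. The coefficient of this term then no longer depends on $\eta$, in line with \cite{upadhyay}.

\section{Examples and Discussions}

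\subsection{Bit-Level Setup}
Let $R=\range(\bv)$. Neglecting quantization, encode an entry of $\bv$ by bits $\beta_k$ with $v_j=\min_lv_l+R\sum_{k\ge1}\beta_k2^{-k}$, the two endpoints being known to the receiver. Each bit is in error independently with probability $p$, and an error in bit $k$ moves the entry by $\pm2^{-k}R$.

If the signs are modeled as independent fair coins, the error in an entry has mean zero and mean square $pR^2\sum_k4^{-k}=pR^2/3$. This gives Assumption~3 with equality.

For a literal flip, the sign is $1-2\beta_k$, and the error is biased, as noted in \cite{qu2}. Its variance is $p(1-p)R^2/3$ and its mean is $2p(c-v_j)$, where $c$ is the midpoint of the range. Its mean square is therefore at most $(1+2p)pR^2/3$. By Remark~2, the downlink bound holds for literal flips too, provided that $\tau\ge2$ and $(1+2\BER_m)L\eta\tau\le1$ for all $m$.

\subsection{Results and Analysis}
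\noindent\textbf{Necessity of the conditions}: Each example below drops one condition and violates the bounds as printed in \cite{qu}, for any $f^*\ge\inf f$. The first three have $d=L=1$ and error-free links.

1) \emph{Small learning rate.} Take $f=w^2/2$, $w_0=1$, $\sigma=0$, and $\eta=2$. Every iterate is $\pm1$, so the left-hand side (LHS) is $1$, while the RHS is at most $1/2$.

2) \emph{Equal weights.} Take $f=w^2/2$, $w_0=0$, $\eta=\tau=1$, noise variance $\sigma^2>0$, and unequal aggregation weights $p_i$. Then $w_{m+1}=-\sum_ip_i\xi^i_{m,0}$. As $K\to\infty$, the LHS tends to $\sigma^2\sum_ip_i^2>\sigma^2/n$, while the RHS is at most $\sigma^2/n$.

3) \emph{Common distribution.} Take $n=2$, $f_1=w^2/2+w$, $f_2=-w$, $w_0=0$, $\sigma=0$, and $\tau=3$. Since $w_0$ minimizes $f=w^2/4$, the RHS is at most $0$. However, $\bar w_{0,2}=\eta^2/2$, so the LHS is positive.

4) \emph{Unbiased uplink.} For an integer $M\ge1$, let $\bv=(M,-1,\dots,-1)\in\mathbb{R}^{M^2+1}$, and use literal flips on the uplink with $p=2M/(M+1)^2$. The received version $\bv'$ of $\bv$ satisfies
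\begin{align*}
\ip{\bv}{\E\bv'}=2M^2(1-2p)-pM(M-1)^2=0,
\end{align*}
and this inner product also vanishes when any multiple of $\bv$ is sent. Take $f(\bw)=\sin\ip{\bv}{\bw}$, $L=\|\bv\|^2$, $\eta=1/L$, $\tau=1$, $\sigma=0$, $\bw_0=\mathbf 0$, and $K=3$. Every update is a bounded multiple of $\bv$, so $\ip{\bv}{\bw_m}$ is a martingale whose increments have variance $O(1/n)$. As $n\to\infty$, the LHS tends to $L$, while the RHS is at most $2L/3+o(1)$.

\noindent\textbf{The uplink argument does not transfer}: Lemma~1 of \cite{qu} bounds $\E f(\bw_{m+1})-\E f(\bar\bw_{m,\tau})$ by $\frac L2\E\|\bw_{m+1}-\bar\bw_{m,\tau}\|^2$. Take downlink errors only, with $f=-\frac12\|\bw\|^2$, $L=\tau=1$, and $\sigma=0$. Then $\bar\bw_{m,1}=(1+\eta)(\bw_m+\be_m)$ and $\bw_{m+1}=\bar\bw_{m,1}-\be_m$. The difference equals $(\frac12+\eta)\E\|\be_m\|^2$, whereas the bound would be $\frac12\E\|\be_m\|^2$.

\noindent\textbf{The downlink constant is attained}: Take downlink errors only, with $f=\frac12\|\bw\|^2$, $L=\eta=\tau=1$, and $\sigma=0$. Then $\bw_{m+1}=-\be_m$, and the one-round bound \eqref{eq:round} below is an equality. So is Eq.~\eqref{eq:main}, for fair signs and $f^*=\E f(\bw_K)$.

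\section{Conclusion}
We derived the uplink and downlink bounds of \cite{qu} from one descent argument. Shifting the averaged model by the downlink error puts both links in the same inequality, and the spread of the local gradients cancels from the drift estimate. The resulting bound holds for $L\eta\tau\le1$ with errors on both links.

\section*{Appendix}
\subsection{Proof of Theorem 1}
Write $h=L\eta$, so that $h\tau\le1$. Since $\nabla f$ and $\range$ grow at most linearly, all iterates have finite second moments by induction, and all expectations below are finite. Integrating $\nabla f$ along a segment gives the usual inequality
\begin{align}
|f(\by+\bz)-f(\by)-\ip{\nabla f(\by)}{\bz}|\le\tfrac L2\|\bz\|^2. \label{eq:smooth}
\end{align}
In particular, whenever $\E[\bz\mid\by]=\mathbf 0$,
\begin{align}
\E f(\by+\bz)\le\E f(\by)+\tfrac L2\E\|\bz\|^2. \label{eq:noise}
\end{align}

Fix a round $m$, drop its index from the local models and the errors, and put
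\begin{align*}
\bx_t=\bar\bw_t-\be,\qquad \ba_t=\nabla f(\bar\bw_t),\qquad \bg^i_t=\nabla f(\bw^i_t).
\end{align*}
By Eqs.~\eqref{eq:down}--\eqref{eq:up}, we have $\bx_0=\bw_m$ and
\begin{align}
\bx_{t+1}=\bx_t-\eta\bar\bg_t-\eta\bar\bxi_t,\qquad \bw_{m+1}=\bx_\tau+\bar\bu. \label{eq:path}
\end{align}
We use two lemmas, both proved in Appendix-B. The first says that $\bar\bg_t$ is close to $\ba_t$.

\noindent\textbf{Lemma 1.} In every round,
\begin{align*}
\sum_{t=0}^{\tau-1}\E\|\bar\bg_t-\ba_t\|^2\le h^2\tau(\tau-1)\sigma^2.
\end{align*}

The second is a deterministic statement about one step.

\noindent\textbf{Lemma 2.} Let $\bx,\be,\bg\in\mathbb{R}^d$, $\ba=\nabla f(\bx+\be)$, and
\begin{align*}
r=f(\bx-\eta\bg)-f(\bx)+\tfrac\eta2\|\ba\|^2-\tfrac\eta2\|\bg-\ba\|^2.
\end{align*}
(a) If $h\le\frac12$, then $r\le hL\|\be\|^2$.\\
(b) If $h\le1$ and $\bg=\ba$, then $r\le L\|\be\|^2+h\ip{\nabla f(\bx)}{\be}$.

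Apply Lemma~2 with $\bx=\bx_t$ and $\bg=\bar\bg_t$, so that $\ba=\ba_t$. If $\tau\ge2$, then $h\le1/\tau\le\frac12$ and part (a) applies. If $\tau=1$, then $t=0$ and $\bar\bg_0=\ba_0$, so part (b) applies, and $\E\ip{\nabla f(\bw_m)}{\be}=0$. In both cases $\E r\le\frac L\tau\E\|\be\|^2$. We add the noise $-\eta\bar\bxi_t$ using Eq.~\eqref{eq:noise} and $\E\|\bar\bxi_t\|^2\le\sigma^2/n$, and get
\begin{align}
\E f(\bx_{t+1})\le{}&\E f(\bx_t)-\frac\eta2\E\|\ba_t\|^2+\frac\eta2\E\|\bar\bg_t-\ba_t\|^2\nonumber\\
&+\frac L\tau\E\|\be\|^2+\frac{L\eta^2\sigma^2}{2n}. \label{eq:step}
\end{align}
Now sum over $t$, apply Lemma~1, and add $\bar\bu$ using Eq.~\eqref{eq:noise}. As the uplink errors are conditionally independent and centered, this gives
\begin{align}
\E f(\bw_{m+1})\le{}&\E f(\bw_m)-\frac\eta2\sum_{t=0}^{\tau-1}\E\|\ba_t\|^2\nonumber\\
&+L\,\E\|\be\|^2+\frac{L}{2n^2}\sum_{i\in[n]}\E\|\bu^i\|^2\nonumber\\
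&+\frac{\eta h^2\tau(\tau-1)\sigma^2}{2}+\frac{L\tau\eta^2\sigma^2}{2n}. \label{eq:round}
\end{align}
Bound $\E\|\be\|^2$ and $\E\|\bu^i\|^2$ by Assumption~3. Over the $K$ rounds, the losses telescope to $f(\bw_0)-\E f(\bw_K)\le f(\bw_0)-f^*$, and division by $K\tau\eta/2$ yields Eq.~\eqref{eq:main}. \hfill$\blacksquare$

For Remark~2, keep the coefficient $hL$ of part (a) in place of $L/\tau$ in Eq.~\eqref{eq:step}, and note that the mean of $\be$ was used only for $\tau=1$.

\subsection{Proof of Lemmas}
\noindent1) Proof of Lemma 1

Let $V_t=\frac1n\sum_i\E\|\bg^i_t-\bar\bg_t\|^2$ be the spread of the local gradients, and let $V=\sum_{t<\tau}V_t$. All clients start from the same point, so
\begin{align*}
\bw^i_t-\bar\bw_t=-\eta\sum_{s<t}(\bg^i_s-\bar\bg_s)-\eta\sum_{s<t}(\bxi^i_s-\bar\bxi_s).
\end{align*}
On average over $i$, the first sum has mean squared norm at most $tV$, by the Cauchy--Schwarz inequality. For the second sum the bound is $t\sigma^2$, because its terms are martingale differences and $\sum_i\|\bxi^i_s-\bar\bxi_s\|^2\le\sum_i\|\bxi^i_s\|^2$. The bias--variance identity and Assumption~1 now give
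\begin{align*}
\E\|\bar\bg_t-\ba_t\|^2+V_t&=\frac1n\sum_{i\in[n]}\E\|\bg^i_t-\ba_t\|^2\\
&\le\frac{L^2}{n}\sum_{i\in[n]}\E\|\bw^i_t-\bar\bw_t\|^2\\
&\le2h^2t\,(V+\sigma^2).
\end{align*}
Summing over $t$, we obtain
\begin{align*}
\sum_{t=0}^{\tau-1}\E\|\bar\bg_t-\ba_t\|^2+V\le h^2\tau(\tau-1)(V+\sigma^2).
\end{align*}
Since $h^2\tau(\tau-1)\le1$, the terms in $V$ can be removed from both sides. \hfill$\blacksquare$

\medskip
\noindent2) Proof of Lemma 2

Let $\bb=\nabla f(\bx)$. For (a), Eq.~\eqref{eq:smooth} at $\bx$ gives
\begin{align*}
\tfrac2\eta\,r&\le-2\ip{\bb}{\bg}+h\|\bg\|^2+\|\ba\|^2-\|\bg-\ba\|^2\\
&=2\ip{\ba-\bb}{\bg}-(1-h)\|\bg\|^2\\
&\le2\|\ba-\bb\|^2\le2L^2\|\be\|^2,
\end{align*}
where we used $2\ip{\ba-\bb}{\bg}\le2\|\ba-\bb\|^2+\frac12\|\bg\|^2$ and $h\le\frac12$.

For (b), Eq.~\eqref{eq:smooth} at $\bx+\be$ and $h\le1$ give
\begin{align*}
r&\le f(\bx+\be)-\ip{\ba}{\be+\eta\ba}+\tfrac L2\|\be+\eta\ba\|^2\\
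&\qquad-f(\bx)+\tfrac\eta2\|\ba\|^2\\
&\le f(\bx+\be)-f(\bx)-(1-h)\ip{\ba}{\be}+\tfrac L2\|\be\|^2.
\end{align*}
By Eq.~\eqref{eq:smooth} at $\bx+\be$ and at $\bx$, the number $f(\bx+\be)-f(\bx)-\frac L2\|\be\|^2$ is at most $\ip{\ba}{\be}$ and at most $\ip{\bb}{\be}$. It is therefore at most $(1-h)\ip{\ba}{\be}+h\ip{\bb}{\be}$, and so $r\le L\|\be\|^2+h\ip{\bb}{\be}$. \hfill$\blacksquare$

\end{document}
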